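# Minimax Compressive Detection of Sparse Random Signals in Noise of Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal, $K$-sparse in a known orthonormal basis of $\mathbb R^N$, is to be detected with a fixed bank of $M$ linear samplers. Neither its support nor the noise variance is known. For all $K,M\le N/2$ and every signal-to-noise ratio, we determine the number of snapshots needed by the best measurement matrix and the best test, up to universal constants and an additive $\log M$. When the active powers are arbitrary, detection is possible if and only if $K<M(M+1)/2$. The number of snapshots then passes through four regimes, and an explicit sampler built from a graph is optimal in all of them. The lower bound holds for every measurement matrix. It comes from a random walk that turns white noise into a sparse signal, one coordinate at a time. We also solve the problem for equal active powers, where a different design with two banks of samplers is optimal. Finally, we find the cost of not knowing the noise variance in each case.

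## I. Introduction

Compressive detection aims to decide from a few linear projections whether a signal is present, without reconstructing it [2]. In applications such as spectrum sensing the noise level is uncertain, and a rise in received energy is then no evidence of a signal [3]. The detector must rely on the shape of the measured covariance, which the measurement matrix can preserve or destroy.

Razavi, Valkama and Cabric [1] studied this problem for Gaussian subspace signals. They point one bank of samplers at the strongest signal directions and another at the weakest, and compare the two energies. For a union of subspaces they apply the same rule to the average covariance. They observe that it fails for the basic model of compressive sensing, a sparse signal with unknown support in an orthonormal basis, because the average covariance is then white. They also note that no method available to them detects this signal when the noise variance is unknown [1, Sec. V].

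In this paper we find the limits of detection for that model, together with detectors that attain them. Let $D=M(M+1)/2$, and let the signal-to-noise ratio (SNR) be $\rho\le1$. Up to constants and an additive $\log M$, the least number of snapshots is $\rho^{-2}$ times the entry in the following table. The theorems below also cover $\rho>1$.

| Sparsity | Known variance | Unknown variance, equal powers | Unknown variance, arbitrary powers |
|---|---|---|---|
| $K\le\sqrt M$ | $\frac{K^2}{M^2}\log(1+\frac{\sqrt M}{K})$ | $\frac{K^2}{M^2}\log(1+\frac{\sqrt M}{K})$ | $\frac{K^2}{M^2}\log(1+\frac{\sqrt M}{K})$ |
| $\sqrt M<K\le M$ | $1/M$ | $\frac1M+\frac{K}{N\sqrt M}$ | $K/M^{3/2}$ |
| $M<K\le D/2$ | $1/M$ | $\frac1M+\frac{K}{N\sqrt M}$ | $K^{3/2}/M^2$ |
| $D/2<K<D$ | $1/M$ | $\frac1M+\frac{K}{N\sqrt M}$ | $M^2\log(1+\frac{M}{D-K})$ |
| $K\ge D$ | $1/M$ | $\frac1M+\frac{K}{N\sqrt M}$ | $\infty$ |

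The last column is the main result. About $\sqrt{2K}$ samplers are necessary and sufficient, however large $N$ is. Compression also creates a wall of its own: when $K$ is much larger than $M$, fewer than a constant times $K^{3/2}/M^2$ snapshots fail at every SNR.

The main difficulty is the lower bound, since the designer may choose columns with arbitrary lengths and correlations. We start from a signal that is exactly white and remove its active coordinates one at a time. Each removal is compensated on the remaining coordinates, so that the detector can hardly see it.

**Related work:** Measurement design for detecting deterministic sparse signals is studied in [4], [5]. It is known that $M$ samplers can identify on the order of $M^2$ covariance parameters or uncorrelated sources; see [6], [7] and, for sub-Nyquist power spectrum sensing, [8]. The Carathéodory argument in Proposition 2 is standard for scalable frames [9]. These results do not give the optimal number of snapshots.

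The closest sample complexity result is that of Ramesh, Murthy and Tyagi [10]. With a fresh Gaussian matrix for each snapshot and $\log^2K\le M<K/2$, they show that support recovery takes $\Theta((K/M)^2\log(K(N-K)))$ snapshots. Covariance estimation with fresh random projections is treated in [11]. Here the matrix is fixed and optimized, and the noise level is a nuisance parameter.

The logarithmic factor in our rates has the form found in the Gaussian sequence model by Collier, Comminges and Tsybakov [12]. Near full support it has the form found by Kotekal and Gao [13] under equicorrelated noise. Unknown variance in sparse regression with a random design is studied in [14]. None of these three works optimizes the design.

Our one-step bound uses the $\chi^2$ method [15]. The walk borrows from discrepancy theory the ideas of moving inside a constraint subspace and of following a projected pivot direction [16]–[18]. Multiplicative updates of this kind, including ones that avoid the top eigenspace of a Gram matrix, are used for spectral sparsification in [19], [20]. To our knowledge, their use to build least favorable priors for all measurement matrices is new, as are the unknown-variance rates above.

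**Notations and Mathematical Preliminaries:** All quantities are real. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $a\simeq b$ means $a+\log M\asymp b+\log M$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The vectors $\mathbf e_i$ form the standard basis, $\mathbf 1$ is the all-one vector, and $\bar v$ is the average of the entries of $\mathbf v$. Total variation distance is written $\mathrm{TV}$. A prime denotes an independent copy.

We use one fact about centering. If $V$ is a random vector with mean $\mu$, then
$$\mathbb E\langle V-\mu,V'-\mu\rangle^2\le\mathbb E\langle V,V'\rangle^2. \tag{1}$$
Indeed, the two sides are the squared Frobenius norms of the covariance matrix and of the second moment matrix, and the second dominates the first in the semidefinite order.

**Paper Organization:** Section II sets up the model. Section III treats arbitrary powers. Section IV treats equal powers and known noise variance. Section V concludes.

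## II. System Model

The received vectors and their compressive measurements are
$$\mathbf y[t]=\mathbf\Omega\mathbf x[t]+\mathbf w[t],\qquad \mathbf z[t]=\mathbf\Phi\mathbf y[t],\qquad t=1,\dots,N_b.$$
Here $\mathbf\Omega$ is a known orthogonal matrix and $\mathbf\Phi\in\mathbb R^{M\times N}$ is deterministic. The vectors $\mathbf x[t]\sim\mathcal N(\mathbf 0,\sigma^2\operatorname{diag}\mathbf p)$ and $\mathbf w[t]\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are all independent. We absorb $\mathbf\Omega$ into $\mathbf\Phi$, and assume throughout that $M\ge2$ and $N\ge2\max(K,M)$.

Under $\mathcal H_0$ the power profile $\mathbf p$ is zero. Under $\mathcal H_1$ it belongs to one of the classes
$$\mathcal A=\Big\{\mathbf p\ge\mathbf 0:\ |\operatorname{supp}\mathbf p|\le K,\ \sum_ip_i\ge N\rho\Big\},$$
$$\mathcal E=\{\mathbf p\in\mathcal A:\ \mathbf p\text{ has exactly }K\text{ nonzero entries, all equal}\}.$$
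The class $\mathcal E$ is the sparse model of [1], with the support taken in the worst case.

A *detector* is a matrix $\mathbf\Phi$ together with a test. It may depend on $N,K,M$ and $\rho$. It is *reliable* for a class if $P_{\rm FA}\le0.1$ and $P_{\rm D}\ge0.9$ for every $\sigma>0$ and every profile in the class. Let $N_{\mathcal A}$ and $N_{\mathcal E}$ be the least values of $N_b$ for which a reliable detector exists, with the value $\infty$ if there is none.

Invertible row operations do not change the problem, and extra rows cannot hurt. In lower bounds we may therefore assume $\mathbf\Phi\mathbf\Phi^T=\mathbf I_M$. The columns $\boldsymbol\phi_i$ then satisfy
$$\sum_i\boldsymbol\phi_i\boldsymbol\phi_i^T=\mathbf I,\qquad \|\boldsymbol\phi_i\|\le1,\qquad \sum_i\|\boldsymbol\phi_i\|^2=\sum_{i,j}\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle^2=M. \tag{2}$$
For $\sigma=1$, each snapshot has covariance
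$$\mathbf C(\mathbf p)=\mathbf I+\sum_ip_i\boldsymbol\phi_i\boldsymbol\phi_i^T.$$
We write $P_{\mathbf C}$ for the law of $N_b$ independent $\mathcal N(\mathbf 0,\mathbf C)$ vectors, and $P_{\mathbf p}$ for $P_{\mathbf C(\mathbf p)}$. Since $\mathbf C(c\mathbf 1)=(1+c)\mathbf I$, a flat profile produces exactly one of the laws allowed under $\mathcal H_0$.

**Remark 1:** In [1] each sampler has its own independent noise. For the orthogonal designs considered there, this gives the same law as our model. If all the noise is private to the samplers and rows may be repeated, subtracting duplicate outputs reveals the noise level, and our lower bounds do not apply. If the noise has a shared part and a private part, both of unknown size, our results hold for all matrices with unit-norm rows. The private part may then be zero, and orthonormal rows see only the total variance.

## III. Compressive Detection with Arbitrary Powers

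Put $\tilde\rho=\rho/(1+\rho)$. For $K<D$, put
$$k=\min(K,D-K),\qquad L=\log\Big(1+\frac{\sqrt{K+M}}{k}\Big).$$

**Theorem 1.** *If $K\ge D$, then $N_{\mathcal A}=\infty$ for every $\rho>0$. If $K<D$, then for every $\rho>0$,*
$$N_{\mathcal A}\simeq\frac{K^2}{M^2\tilde\rho^2}\,L. \tag{3}$$

Section III-A gives the detector, and Section III-B gives the matching lower bound.

### A. Graph Compressive Detector

Let $K<D$ and $n=\min\{D,2\max(K,M)\}$. Then $M\le n\le N$ and $n-K\ge k$.

Choose a simple graph on the vertices $0,\dots,M$ with $n$ edges and all degrees at most $d=5n/M$. To obtain one, color each edge $\{a,b\}$ of the complete graph by $a+b \bmod (M+1)$. Each color class is a matching with at least $M/4$ edges. Take the classes in turn until $n$ edges have been collected, and orient the edges arbitrarily.

Split the $N$ coordinates into $n$ cells $\mathcal I_e$, one for each edge, with sizes differing by at most one. Define
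$$\xi_e=|\mathcal I_e|^{-1/2}\sum_{i\in\mathcal I_e}y_i,\qquad u_a=\sum_{e\text{ leaving }a}\xi_e-\sum_{e\text{ entering }a}\xi_e.$$
The $M$ samplers output $u_1,\dots,u_M$. The value $u_0$ is also available, because the $u_a$ sum to zero.

The $\xi_e$ are independent, with variances $v_e=\sigma^2(1+q_e)$, where $q_e$ is the average of $\mathbf p$ on $\mathcal I_e$. Every cell has at most $2N/n$ elements. Under $\mathcal H_1$, therefore, at most $K$ of the $q_e$ are nonzero and $\bar q\ge\rho/2$. Under $\mathcal H_0$ the vector $\mathbf v$ is constant.

For an edge $e=\{a,b\}$, the product $X_e=-u_au_b$ has mean $v_e$. The covariance of $\mathbf u$ is the graph Laplacian with weights $v_e$. Its diagonal entries are $\omega_a=\sum_{e\ni a}v_e$, and its norm is at most $2\omega_{\max}$. For a symmetric matrix $\mathbf A$ and a centered Gaussian vector $\mathbf u$ with covariance $\mathbf\Sigma$, we have $\operatorname{Var}(\mathbf u^T\mathbf A\mathbf u)\le2\|\mathbf\Sigma\|^2\|\mathbf A\|_F^2$. It follows that
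$$\operatorname{Cov}(\mathbf X)\preceq4\omega_{\max}^2\mathbf I. \tag{4}$$
The task is now to test whether a mean vector is constant. The next lemma does this using second moments only.

**Lemma 1.** *Let $\mathbf X[1],\mathbf X[2],\dots$ be i.i.d. in $\mathbb R^n$, with mean $\mathbf v$ and covariance at most $\tau^2\mathbf I$, where $\tau$ is known. Put $\boldsymbol\delta=\mathbf v-\bar v\mathbf 1$. Each of the following tests rejects with probability at most $0.01$ when $\boldsymbol\delta=\mathbf 0$.*

*(a) For every integer $B\ge1$, a test with $2B$ samples rejects with probability at least $0.99$ if $\|\boldsymbol\delta\|^2\ge1000\sqrt n\,\tau^2/B$.*

*(b) For every $\varepsilon>0$ and integer $1\le k\le n$, a test with $O(\varepsilon^{-2}\log(1+\sqrt n/k)+\log 2n)$ samples rejects with probability at least $0.98$ if, for $g=\varepsilon\tau$,*
$$\sum_{e:\,|\delta_e|\ge g}\delta_e^2\ge kg^2. \tag{5}$$

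*Proof.* Subtract from each sample the average of its entries. The mean becomes $\boldsymbol\delta$, and the covariance bound is preserved.

(a) Let $S$ be a set of coordinates, and let $\mathbf Y,\mathbf Y'$ be the means of two independent batches of size $B$. Put
$$Q=\sum_{e\in S}Y_eY'_e,\qquad \mu=\|\boldsymbol\delta_S\|^2,\qquad \alpha=\sqrt{|S|}\,\tau^2/B.$$
Then $\mathbb EQ=\mu$. If $\mathbf\Gamma$ is the covariance of $\mathbf Y_S$, then
$$\operatorname{Var}Q=\operatorname{tr}\mathbf\Gamma^2+2\boldsymbol\delta_S^T\mathbf\Gamma\boldsymbol\delta_S\le\alpha^2+2\mu\alpha.$$
Reject when $Q>10\alpha$. By Chebyshev's inequality, the rejection probability is at most $0.01$ if $\mu=0$, and at least $0.99$ if $\mu\ge1000\alpha$. Taking all coordinates for $S$ proves (a).

(b) If $2k^2>n$, use (a) with $B=\lceil1000\sqrt n/(k\varepsilon^2)\rceil$.

Otherwise, first screen the coordinates. Take $J=\lceil4\log(200n/k^2)\rceil$ batches of size $\lceil128/\varepsilon^2\rceil$, and let $m_e$ be a median of the batch means in coordinate $e$. Call $e$ *accurate* if $|m_e-\delta_e|\le g/4$. Each batch mean misses $\delta_e$ by more than $g/4$ with probability at most $1/8$. By Hoeffding's inequality, $e$ is inaccurate with probability at most
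$$e^{-J/4}\le k^2/(200n)\le1/400.$$
By Markov's inequality, the following both hold with probability at least $0.99$: at most $k^2$ coordinates are inaccurate, and the accurate ones carry at least half of the sum in (5).

Let $S$ consist of the $2k^2$ coordinates with the largest $|m_e|$. If $S$ contains every accurate coordinate with $|\delta_e|\ge g$, then $\|\boldsymbol\delta_S\|^2\ge kg^2/2$. If it does not, every $e\in S$ has $|m_e|\ge3g/4$. At least $k^2$ of these are accurate, and so have $|\delta_e|\ge g/2$. In both cases $\|\boldsymbol\delta_S\|^2\ge kg^2/4$.

Now apply the test $Q$ to $S$ with fresh samples and $B=\lceil6000/\varepsilon^2\rceil$. Since $J\asymp\log(1+\sqrt n/k)$, the total number of samples is as stated. ∎

**Proposition 1.** *For $K<D$, the graph samplers admit a reliable test for $\mathcal A$ with $N_b\lesssim K^2L/(M^2\tilde\rho^2)+\log M$.*

*Proof.* The test has two stages, which use separate snapshots. It is scale invariant, so we take $\sigma=1$.

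*Calibration.* Estimate each $\omega_a$ by the sample mean $\hat\omega_a$ of $u_a^2$ over $O(\log M)$ snapshots. By the $\chi^2$ tail bound and a union bound, with probability at least $0.99$,
$$\tfrac34\omega_a\le\hat\omega_a\le\tfrac54\omega_a\quad\text{for all }a.$$
Assume this event. Since $\sum_a\omega_a=2n\bar v$, the estimate $\hat v=\sum_a\hat\omega_a/(2n)$ lies between $\frac34\bar v$ and $\frac54\bar v$.

Declare $\mathcal H_1$ if $\hat\omega_{\max}>2d\hat v$. This does not happen under $\mathcal H_0$, where $\omega_{\max}\le d\bar v$. Otherwise put $\tau=3\hat\omega_{\max}$. By (4), $\operatorname{Cov}(\mathbf X)\preceq\tau^2\mathbf I$. Moreover, $\tau\le8d\bar v$.

*Comparison.* Apply Lemma 1(b) with our value of $k$ and with $\varepsilon=M\tilde\rho/(320K)$. Since $n\le2(K+M)$ and $n\le D$, the number of snapshots is as claimed. It remains to check (5) under $\mathcal H_1$, where $\delta_e=q_e-\bar q$.

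Put $g_0=n\bar q/(4K)$. If $K>n/4$, at least $n-K\ge k$ edges have $q_e=0$, and for these $|\delta_e|=\bar q\ge g_0$.

If $K\le n/4$, then $\bar q\le g_0$. The sum of $\delta_e$ over the support of $\mathbf q$ is at least $n\bar q-K\bar q\ge3Kg_0$. The terms below $g_0$ contribute at most $Kg_0$. The others therefore sum to at least $2Kg_0$, and their squares sum to at least $2Kg_0^2$.

In both cases (5) holds for $g_0$, and hence for every smaller $g$. Finally, $\bar q/\bar v\ge\tilde\rho/2$ gives
$$\frac{g_0}{\tau}\ge\frac{n\bar q}{32Kd\bar v}\ge\varepsilon.$$
Each error probability is at most $0.03$. ∎

### B. Limits of All Compressive Detectors

Fix any $\mathbf\Phi$ satisfying (2). We connect noise to a sparse signal by a sequence of small random changes of the profile. The first lemma bounds the visibility of one change, and the second adds up the changes.

**Lemma 2.** *Let $\mathbf C\succ0$, and let $\mathbf\Delta$ be a random symmetric matrix with finitely many values and mean zero. Put $\mathbf E=\mathbf C^{-1/2}\mathbf\Delta\mathbf C^{-1/2}$. Suppose that $\|\mathbf E\|_F\le\eta\le1/2$ and $\mathbb E\langle\mathbf E,\mathbf E'\rangle^2\le\nu^2$. Then*
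$$\mathrm{TV}\big(P_{\mathbf C},\mathbb EP_{\mathbf C+\mathbf\Delta}\big)\le\frac{\nu}{2\eta^2}\big(e^{N_b\eta^2}-1\big). \tag{6}$$
*If $\mathbf C\succeq\mathbf I$, the same conclusion holds when the hypotheses are imposed on $\mathbf E=\mathbf\Delta$.*

*Proof.* By whitening, assume $\mathbf C=\mathbf I$. A Gaussian integral gives the $\chi^2$ divergence of the mixture from $P_{\mathbf I}$:
$$1+\chi^2=\mathbb E\det(\mathbf I-\mathbf E\mathbf E')^{-N_b/2}=\mathbb E\exp\Big(\frac{N_b}2\sum_{r\ge1}\frac{\operatorname{tr}[(\mathbf E\mathbf E')^r]}{r}\Big).$$
Expand the exponential into products of traces. The coefficients are nonnegative, and the series converges absolutely because $|\operatorname{tr}[(\mathbf E\mathbf E')^r]|\le\eta^{2r}$.

Put $\zeta=\langle\mathbf E,\mathbf E'\rangle$, and consider a product of traces of total degree $r$. When it is written out in entries, each of its $2r$ indices occurs once in a factor $\mathbf E$ and once in a factor $\mathbf E'$. Its expectation is thus the inner product of the tensor $\mathbb E[\mathbf E^{\otimes r}]$ with a rearrangement of the same tensor. By the Cauchy–Schwarz inequality, this is at most $\|\mathbb E[\mathbf E^{\otimes r}]\|^2=\mathbb E\zeta^r$. Summing the series gives
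$$1+\chi^2\le\mathbb E(1-\zeta)^{-N_b/2}.$$

We have $\mathbb E\zeta=0$ and $\mathbb E\zeta^r\le\nu^2\eta^{2r-4}$ for $r\ge2$. With $x=\eta^2\le1/4$, it follows that
$$\chi^2\le\frac{\nu^2}{x^2}\Big[(1-x)^{-N_b/2}-1-\frac{N_bx}2\Big]\le\frac{\nu^2}{x^2}(N_bx)^2e^{N_bx}\le\frac{\nu^2}{x^2}\big(e^{N_bx}-1\big)^2.$$
The middle step is Taylor's theorem, and the last uses $ye^{y/2}\le e^y-1$ for $y\ge0$. Now (6) follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

For the last assertion, apply (6) at $\mathbf I$ and add independent $\mathcal N(\mathbf 0,\mathbf C-\mathbf I)$ noise to every snapshot. This cannot increase total variation. ∎

**Lemma 3.** *Let $\mathbf p^{(0)},\dots,\mathbf p^{(J)}$ be random profiles with finitely many values, where $\mathbf p^{(0)}$ is deterministic. Let $c_0$ be the total variation distance from $P_{\mathbf p^{(0)}}$ to some law allowed under $\mathcal H_0$. Define the cost of step $j$ by*
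$$c_j=\mathrm{TV}\big(P_{\mathbf p^{(j-1)}},\ \mathbb E[P_{\mathbf p^{(j)}}\mid\text{history before step }j]\big).$$
*If some test is reliable for a class $\mathcal C$, then*
$$c_0+\sum_{j=1}^J\mathbb Ec_j\ge0.9\,\mathbb P(\mathbf p^{(J)}\in\mathcal C)-0.1. \tag{7}$$

*Proof.* By convexity, $\mathrm{TV}(\mathbb EP_{\mathbf p^{(j-1)}},\mathbb EP_{\mathbf p^{(j)}})\le\mathbb Ec_j$. The left side of (7) therefore bounds the distance from the null law to $\mathbb EP_{\mathbf p^{(J)}}$. The test rejects with probability at most $0.1$ under the first law, and at least $0.9\,\mathbb P(\mathbf p^{(J)}\in\mathcal C)$ under the second. ∎

Down to $D$ active coordinates, the support can be reduced at no cost.

**Proposition 2.** *There is a profile with at most $D$ nonzero entries and total power at least $N\rho$ for which $\mathbf C(\mathbf p)$ is a multiple of $\mathbf I$. If no column of $\mathbf\Phi$ is zero, we can take $\mathbf C(\mathbf p)=(1+\rho)\mathbf I$.*

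*Proof.* If $\boldsymbol\phi_i=\mathbf 0$, take $\mathbf p=N\rho\,\mathbf e_i$. Otherwise the set
$$\Big\{\mathbf p\ge\mathbf 0:\ \sum_ip_i\boldsymbol\phi_i\boldsymbol\phi_i^T=\rho\mathbf I\Big\}$$
is a bounded polytope that contains $\rho\mathbf 1$. It is defined by $D$ equations, so its vertices have at most $D$ nonzero entries. Choose a vertex that maximizes $\sum_ip_i$. ∎

The next proposition prices each further reduction. It is the central step of the paper.

**Proposition 3.** *If $16M\le K<D$, every reliable detector for $\mathcal A$ satisfies*
$$N_b\ge\frac{K^2}{64M^2\tilde\rho^2}\log\Big(1+\frac{\sqrt K}{5k}\Big).$$

*Proof.* A reliable detector has no zero column. Start from the profile of Proposition 2, so that $c_0=0$. Each step will preserve $\sum_ip_i$ and $\sum_ip_i\|\boldsymbol\phi_i\|^2$. In particular, $\operatorname{tr}\mathbf C(\mathbf p)=M(1+\rho)$ throughout. The walk stops once the support has size at most $K$.

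*Choosing the coordinates.* Suppose the current profile has support size $m>K$ and covariance $\mathbf C$. For $i$ in the support, put
$$\mathbf W_i=p_i\,\mathbf C^{-1/2}\boldsymbol\phi_i\boldsymbol\phi_i^T\mathbf C^{-1/2}.$$
These matrices are positive semidefinite of rank one. Since $\operatorname{tr}\mathbf C^{-1}\ge M^2/\operatorname{tr}\mathbf C$,
$$\sum_i\|\mathbf W_i\|_F=\sum_i\operatorname{tr}\mathbf W_i=M-\operatorname{tr}\mathbf C^{-1}\le M\tilde\rho.$$
Let $\ell=2M\tilde\rho/m$, and let $A$ be the set of support indices with $\|\mathbf W_i\|_F\le\ell$. Then $|A|\ge m/2\ge16$.

The Gram matrix $\mathbf G=(\langle\mathbf W_i,\mathbf W_j\rangle/\ell^2)_{i,j\in A}$ has trace at most $|A|$. Hence at most $|A|/8$ of its eigenvalues exceed $8$. Let $\mathbf\Pi$ be the orthogonal projector of $\mathbb R^A$ onto the vectors orthogonal to the corresponding eigenvectors and to the two vectors $(p_i)_{i\in A}$ and $(p_i\|\boldsymbol\phi_i\|^2)_{i\in A}$. Then
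$$\|\mathbf\Pi\mathbf G\mathbf\Pi\|\le8,\qquad \sum_{i\in A}(1-\Pi_{ii})\le\frac{|A|}8+2\le\frac{|A|}4.$$
Consequently, $A_0=\{i\in A:\Pi_{ii}\ge1/2\}$ has at least $|A|/2\ge m/4$ elements.

*The step.* Draw $i$ uniformly from $A_0$, and draw an independent uniform sign. Put
$$\mathbf h=\pm\mathbf\Pi\mathbf e_i/\Pi_{ii},$$
and replace $p_j$ by $p_j(1-h_j)$ for $j\in A$.

We have $h_i=\pm1$. For $j\ne i$, we have $\Pi_{ji}^2\le\Pi_{ii}-\Pi_{ii}^2\le\Pi_{ii}^2$, so $|h_j|\le1$. The new profile is therefore nonnegative. Both sums are preserved, by the choice of $\mathbf\Pi$. The support never grows, and it loses $i$ when the sign is positive.

*The cost.* The whitened change of covariance is $\mathbf E=-\sum_{j\in A}h_j\mathbf W_j$, which has mean zero. Also,
$$\|\mathbf E\|_F^2=\ell^2\,\mathbf h^T\mathbf G\mathbf h\le8\ell^2\|\mathbf h\|^2=8\ell^2/\Pi_{ii}\le16\ell^2.$$
We may take $\eta=4\ell$, which is at most $1/2$ because $m>16M$. Each row of $\mathbf\Pi\mathbf G\mathbf\Pi$ has norm at most $8$, so
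$$\mathbb E\langle\mathbf E,\mathbf E'\rangle^2=\frac{\ell^4}{|A_0|^2}\sum_{i,j\in A_0}\frac{(\mathbf\Pi\mathbf G\mathbf\Pi)_{ij}^2}{\Pi_{ii}^2\Pi_{jj}^2}\le\frac{1024\,\ell^4}{|A_0|}\le\frac{4096\,\ell^4}{m}.$$
Put $x=64N_bM^2\tilde\rho^2/K^2$. By Lemma 2 and the convexity of the exponential, the step costs at most
$$\frac2{\sqrt m}\big(e^{xK^2/m^2}-1\big)\le\frac{2K^2}{m^{5/2}}(e^x-1).$$

*Summing the costs.* Each step reduces the support with probability at least $1/2$. The expected number of steps taken at any one support size is thus at most $2$, and the walk ends in $\mathcal A$ almost surely. Apply Lemma 3 and let $J\to\infty$:
$$0.8\le4(e^x-1)\sum_{m=K+1}^D\frac{K^2}{m^{5/2}}\le4(e^x-1)\frac{k}{\sqrt K}.$$
The last inequality holds because the sum is at most $\frac23\sqrt K$ by an integral comparison, and at most $(D-K)/\sqrt K$ term by term. Solving for $x$ gives the claim. ∎

For smaller $K$ we build the support one coordinate at a time.

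**Proposition 4.** *If $\rho\le K/(12M)$, every reliable detector for $\mathcal A$ satisfies*
$$N_b\ge\frac{K^2}{36M^2\rho^2}\log\Big(1+\frac{\sqrt M}K\Big).$$

*Proof.* Draw $i_1,\dots,i_K$ independently with probabilities $\pi_i=\frac12(\|\boldsymbol\phi_i\|^2/M+1/N)$. With $\lambda=2\rho/K$, put
$$\mathbf p^{(j)}=(K-j)\lambda\mathbf 1+\lambda\sum_{r\le j}\mathbf e_{i_r}/\pi_{i_r}.$$
The initial profile is flat, so $c_0=0$. The final profile has at most $K$ nonzero entries. Its total power has mean $2N\rho$ and is at most $4N\rho$. Hence it belongs to $\mathcal A$ with probability at least $1/3$.

Each step changes the covariance by $\mathbf\Delta=\lambda(\boldsymbol\phi_i\boldsymbol\phi_i^T/\pi_i-\mathbf I)$, which has mean zero. Since $\|\boldsymbol\phi_i\|^2/\pi_i\le2M$, we have $\|\mathbf\Delta\|_F\le\eta=3\lambda M\le1/2$. By (1) and (2),
$$\mathbb E\langle\mathbf\Delta,\mathbf\Delta'\rangle^2\le\lambda^4\sum_{i,j}\frac{\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle^4}{\pi_i\pi_j}\le4\lambda^4M^2\sum_{i,j}\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle^2=4\lambda^4M^3.$$
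The current covariance always dominates $\mathbf I$. Lemmas 2 and 3 therefore give
$$0.2\le\frac K{9\sqrt M}\big(e^{36N_b\rho^2M^2/K^2}-1\big),$$
which implies the claim. ∎

*Proof of Theorem 1.* If $K\ge D$, Proposition 2 gives a signal in $\mathcal A$ whose measurements have exactly a null law. No test is then reliable.

Let $K<D$. Proposition 1 gives the upper bound, and Proposition 3 gives the lower bound for $K\ge16M$.

Suppose $K<16M$. Then $L\asymp\log(1+\sqrt M/K)$, because $k=K$ when $M\ge64$ and only finitely many pairs $(K,M)$ remain. If $\rho\le K/(12M)$, then $\rho\asymp\tilde\rho$, and Proposition 4 applies. If $\rho>K/(12M)$, then $K/(M\tilde\rho)\le28$. The right side of (3) is then $O(\log M)$, and there is nothing to prove. ∎

**Remark 2:** Proposition 3 has no additive logarithm, and its bound does not vanish as $\rho\to\infty$. For $16M\le K\le D/2$, a reliable detector needs $N_b\gtrsim K^{3/2}/M^2$ at every SNR. For $K=D-1$ and large $M$, it needs $N_b\gtrsim M^2\log M$.

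**Remark 3:** The lower bounds use only noise variances between $1$ and $1+2\rho$. They remain valid when the variance is known to lie in such an interval. At low SNR, a small calibration error thus costs as much as complete ignorance of the noise level.

## IV. Compressive Detection with Equal Powers

The signals constructed above may have very different powers on different coordinates. If the powers are known to be equal, the designer can exploit this. Define
$$f_0=\begin{cases}\dfrac{K^2}{M^2}\log\Big(1+\dfrac{\sqrt M}K\Big),&K\le\sqrt M,\\[2mm] \dfrac1M,&K>\sqrt M,\end{cases}
\qquad
f=\begin{cases}f_0,&K\le\sqrt M,\\[1mm] \dfrac1M+\dfrac K{N\sqrt M},&K>\sqrt M.\end{cases}$$

**Theorem 2.** *For every $\rho>0$, we have $N_{\mathcal E}\simeq f/\rho^2$.*

### A. Two-Bank Compressive Detector

We first prove the upper bound. For $K\le\sqrt M$ it follows from Theorem 1, since $\mathcal E\subset\mathcal A$.

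For $K>\sqrt M$ we use two banks, as in [1], but they differ in how widely they spread. The bank $\mathbf\Phi_o$ reads $M_2=\lfloor M/2\rfloor$ individual coordinates. The bank $\mathbf\Phi_s$ has $M_1=M-M_2$ samplers. These output normalized sums over cells $\mathcal I_a$ that partition the remaining coordinates, with sizes differing by at most one. The outputs $z_a$ are independent, with variances $v_a$. Put $X_a=z_a^2$, so that $\operatorname{Cov}(\mathbf X)=\operatorname{diag}(2v_a^2)$.

Calibrate as in Proposition 1, estimating each $v_a$ within a factor $1\pm\frac14$ from $O(\log M)$ snapshots. Declare $\mathcal H_1$ if $\hat v_{\max}$ exceeds twice the average of the $\hat v_a$. Otherwise put $\tau=2\hat v_{\max}$. When the estimates are accurate, calibration causes no false alarm, and on continuing we have
$$\operatorname{Cov}(\mathbf X)\preceq\tau^2\mathbf I,\qquad\tau\le5\bar v.$$

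Let $b_a=|\mathcal I_a|/(N-M_2)$ on the bank $\mathbf\Phi_s$, and $b_a=-1/M_2$ on the bank $\mathbf\Phi_o$. Then $\sum_ab_a=0$ and $\|\mathbf b\|^2\le7/M$. Using fresh snapshots, declare $\mathcal H_1$ if either of the following tests rejects.

1. The mean of $\mathbf b^T\mathbf X$ over $B$ snapshots exceeds $10\tau\|\mathbf b\|/\sqrt B$ in absolute value.
2. The test of Lemma 1(a) rejects when applied to the $M_2$ entries of $\mathbf X$ from $\mathbf\Phi_o$.

The total false alarm probability is at most $0.03$.

Under $\mathcal H_1$, take $\sigma=1$. Let $\theta$ be the common active power, and put $r=\theta K/N\ge\rho$. Suppose $\mathbf\Phi_o$ reads $j$ active coordinates. Put
$$r_o=\frac{\theta j}{M_2},\qquad r_s=\frac{\theta(K-j)}{N-M_2}.$$
Then
$$r=\frac{M_2}Nr_o+\Big(1-\frac{M_2}N\Big)r_s,\qquad \mathbb E\,\mathbf b^T\mathbf X=r_s-r_o,\qquad \bar v\le1+2\max(r_s,r_o).$$

If $|r_o-r|\ge r/2$, then $g=|r_s-r_o|\ge r/2$ and $\max(r_s,r_o)\le3g$. Hence $g/\tau\gtrsim\tilde\rho$. By Chebyshev's inequality, the first test rejects with probability at least $0.99$ once $B$ is a sufficiently large multiple of $1/(M\tilde\rho^2)$.

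If $|r_o-r|<r/2$, then $K/(2N)<j/M_2<3/4$. Also $r_o\le3r/2$ and $r_s\le4r/3$, so $\tau\le5(1+3r)$. On the bank $\mathbf\Phi_o$,
$$\|\boldsymbol\delta\|^2=\theta^2j\Big(1-\frac j{M_2}\Big)\ge\frac{r^2M_2N}{8K}.$$
The second test rejects with probability at least $0.99$ once $B$ is a sufficiently large multiple of $K/(N\sqrt M\tilde\rho^2)$.

Thus $N_{\mathcal E}\lesssim f/\tilde\rho^2+\log M$. Since $f\le2$, this is the upper bound of Theorem 2.

### B. Limits for Equal Powers

We now prove the lower bound. Let $U$ be a set of at least $3N/4$ indices on which $\|\boldsymbol\phi_i\|^2\le\beta$, and put $\theta=N\rho/K$. Draw $K$ indices from $U$ without replacement, and give each the power $\theta$. Let $\mathbf p^{(j)}$ be the conditional expectation of this profile given the first $j$ draws. Then $\mathbf p^{(K)}\in\mathcal E$.

Let $U_j$ be the set remaining after $j<K$ draws, so that $|U_j|\ge N/4$. If the next draw is $i$, the covariance changes by
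$$\mathbf\Delta=\theta\,\frac{|U|-K}{|U_j|-1}\Big(\boldsymbol\phi_i\boldsymbol\phi_i^T-\frac1{|U_j|}\sum_{l\in U_j}\boldsymbol\phi_l\boldsymbol\phi_l^T\Big).$$
The scalar factor is at most $\theta$, so $\|\mathbf\Delta\|_F\le2\theta\beta$. By (1) and (2),
$$\mathbb E\langle\mathbf\Delta,\mathbf\Delta'\rangle^2\le\frac{\theta^4}{|U_j|^2}\sum_{i,l\in U_j}\langle\boldsymbol\phi_i,\boldsymbol\phi_l\rangle^4\le\frac{16\theta^4\beta^2M}{N^2}.$$
Provided $\theta\beta\le1/4$, Lemmas 2 and 3 show that every reliable detector satisfies
$$0.8\le c_0+\frac{K\sqrt M}{2N\beta}\big(e^{4N_b\theta^2\beta^2}-1\big). \tag{8}$$
We apply (8) twice.

*Short columns.* Take $\beta=4M/N$ and $U=\{i:\|\boldsymbol\phi_i\|^2\le\beta\}$. By (2), $|U|\ge3N/4$. The initial covariance lies between $\mathbf I$ and $(1+4\rho/3)\mathbf I$. The Kullback–Leibler divergence of $P_{\mathbf p^{(0)}}$ from $P_{\mathbf I}$ is therefore at most $N_bM(4\rho/3)^2/4$. Pinsker's inequality gives $c_0\le\frac12\rho\sqrt{N_bM}$.

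If $\rho\le K/(16M)$, then (8) applies, and one of its two terms is at least $0.4$. Hence
$$N_b\gtrsim\frac1{\rho^2}\min\Big\{\frac1M,\ \frac{K^2}{M^2}\log\Big(1+\frac{\sqrt M}K\Big)\Big\}\asymp\frac{f_0}{\rho^2}. \tag{9}$$
If $\rho>K/(16M)$, then $f_0/\rho^2\lesssim\log M$.

*All columns.* It remains to obtain the term $K/(N\sqrt M)$, which exceeds $1/M$ only when $K>N/\sqrt M$. Assume this, and take $U=\{1,\dots,N\}$ and $\beta=1$. The initial profile is flat, so $c_0=0$.

If $\rho\le K/(4N)$, then (8) gives
$$N_b\ge\frac{K^2}{4N^2\rho^2}\log\Big(1+\frac N{K\sqrt M}\Big)\gtrsim\frac K{N\sqrt M\rho^2}.$$
If $\rho>K/(4N)$, the last expression is at most $16$. This completes the proof of Theorem 2. ∎

**Remark 4:** Unequal column norms are essential in Section IV-A. Suppose every column satisfies $\|\boldsymbol\phi_i\|^2\le4M/N$. This holds with high probability for an orthonormalized Gaussian matrix when $M$ exceeds a large constant times $\log N$. We may then use (8) with all columns, $\beta=4M/N$ and $c_0=0$. For $K>\sqrt M$ and $\rho\le K/(16M)$, it gives $N_b\gtrsim K/(M^{3/2}\rho^2)$. At low SNR, such matrices lose a factor of at least order $\min(K/\sqrt M,\,N/M)$ against the two-bank design.

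### C. Special Case of Known Noise Variance

The following benchmark shows what ignorance of the noise level costs.

**Proposition 5.** *If $\sigma$ is known, then for both $\mathcal A$ and $\mathcal E$ the least number of snapshots is $\simeq f_0/\rho^2$.*

*Proof.* The proof of (9) uses only $\sigma=1$, so it gives the lower bound for both classes. For $K\le\sqrt M$, the upper bound follows from Theorem 1.

For $K>\sqrt M$, use normalized sums over $M$ cells of nearly equal size, and take $\sigma=1$. The statistic $\|\mathbf z\|^2-M$ has mean zero under $\mathcal H_0$. Under $\mathcal H_1$ it has mean $\Theta=\sum_aq_a\ge M\rho/2$. Its variance is $2\sum_a(1+q_a)^2\le4(M+\Theta^2)$. Compare its sample mean with $M\rho/4$. By Chebyshev's inequality, $O(1+1/(M\rho^2))$ snapshots suffice. ∎

At low SNR, an unknown noise variance therefore costs only a constant factor when $K\le\sqrt M$. For larger $K$ and equal powers, the factor is of order $1+K\sqrt M/N$. For arbitrary powers it is of order $K/\sqrt M$ up to $K=M$, and of order $K^{3/2}/M$ up to $K=D/2$. It becomes infinite at $K=D$.

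## V. Conclusion

Sparse Gaussian signals can be detected from fixed compressive measurements without knowledge of the noise variance, although their average covariance is white. We determined the number of snapshots required, optimized over all measurement matrices and tests, for arbitrary powers and for equal powers. Graph samplers are optimal in the first case. In the second, a pair of concentrated and spread banks is optimal for $K>\sqrt M$. The threshold $K<M(M+1)/2$ is exact, while the rates hold up to universal constants and an additive $\log M$. Sharp constants, correlated coefficients, and matrices that are randomized or changed between snapshots are not treated here.

## References

[1] A. Razavi, M. Valkama, and D. Cabric, "Compressive detection of random subspace signals," arXiv:1507.02999, 2015.

[2] M. A. Davenport, P. T. Boufounos, M. B. Wakin, and R. G. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Sel. Topics Signal Process.*, 2010.

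[3] R. Tandra and A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.*, 2008.

[4] R. Zahedi, A. Pezeshki, and E. K. P. Chong, "Measurement design for detecting sparse signals," arXiv:1107.1824.

[5] E. Arias-Castro, "Detecting a vector based on linear measurements," *Electron. J. Statist.*, 2012.

[6] D. Romero, R. López-Valcarce, and G. Leus, "Compression limits for random vectors with linearly parameterized second-order statistics," arXiv:1311.0737.

[7] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, 2015.

[8] D. Cohen and Y. C. Eldar, "Sub-Nyquist sampling for power spectrum sensing in cognitive radios: A unified approach," arXiv:1308.5149.

[9] G. Kutyniok, K. A. Okoudjou, and F. Philipp, "Scalable frames and convex geometry," *Contemp. Math.*, 2014.

[10] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

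[11] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[12] O. Collier, L. Comminges, and A. B. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *Ann. Statist.*, 2017.

[13] S. Kotekal and C. Gao, "Minimax rates for sparse signal detection under correlation," arXiv:2110.12966.

[14] Y. I. Ingster, A. B. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," arXiv:1009.1706.

[15] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[17] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[18] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," in *Proc. STOC*, 2018.

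[19] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," in *Proc. SODA*, 2020.

[20] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," in *Proc. SOSA*, 2025.
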